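# A Short Proof of the Mis-clustering Bound for BASIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BASIC method of Gao, Liu, Pan and Sun recovers the communities of a weak-signal network with the help of auxiliary bipartite networks. We give a short proof of a finite-sample mis-clustering bound for this method, allowing arbitrary dependence between the networks. The proof compares the sample eigenvectors with their own projections onto the span of the communities. It needs no population eigenvectors, no aligning rotation and no perturbation bound for the leading eigenvector. The resulting rate is governed by the combined signal of all the networks, and the truncation level enters only through a side condition.

## 1. Introduction

Community detection is difficult when degrees are heterogeneous and different communities have similar connection patterns. The degree-corrected block model (DCBM) of Karrer and Newman (2011) describes the heterogeneity, and the SCORE method of Jin (2015) removes it by taking entrywise ratios of eigenvectors. To handle weak signals, Gao et al. (2025) proposed BASIC, which applies SCORE to the sum of the Gram matrices of a primary network and several bipartite networks. Their main theorem bounds its mis-clustering error. It permits dependent networks and an extremely weak primary signal, and it improves on the primary-only bound when one auxiliary network is informative.

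Several related procedures have been analyzed. Bhattacharyya and Chatterjee (2020) and Lei and Lin (2023) studied sums of squared adjacency matrices. Jin, Ke and Luo (2021) studied SCORE under weak signals. For a single bipartite network, Xie, Pan and Zhang (2025) treated ratio normalization and Qing (2026) treated row normalization. The closest earlier analysis is that of D-SCORE by Wang, Liang and Ji (2020), which uses the Davis–Kahan theorem and five propositions. These compute the population singular vectors, compare the sample vectors with them, separate the population ratios, compare the sample ratios with those, and control $k$-means.

In this paper we avoid the comparison with population vectors. The $k$-means step only requires the ratios to lie near some $K$ separated points, and these points may depend on the data. We obtain them by projecting the sample eigenvectors onto the span of the communities. The usual difficulty with SCORE, its random denominator, then reduces to two elementary inequalities.

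1. The projected denominators are bounded below, because deleting a community lowers the norm of the signal matrix. This is inequality (8).
2. A single estimate controls every truncated ratio, including those with a small or zero denominator. This is inequality (9).

The remaining ingredients are known. Placing adjacency matrices side by side is the unfolding used by Jones and Rubin-Delanchy (2020). Identity (7) is the elementary low-rank case of the argument of Wedin (1972). Approximating eigenvectors by combinations of weighted cluster indicators is familiar from Peng, Sun and Zanetti (2017) and Macgregor and Sun (2022). The $k$-means comparison follows Rohe, Chatterjee and Yu (2011) and Lei and Rinaldo (2015). The strict decrease of the Perron root under deletion is classical (Horn and Johnson, 2013, Chapter 8).

Gao et al. state their theorem, Theorem A.2, in a supplement that was not available to us. We have therefore formulated the result from the model, algorithm and claims in their main text, with regularity conditions modeled on Wang, Liang and Ji (2020). We keep every parameter explicit and treat both customary ways of counting errors, but we have not checked our statement against their wording. None of their lemmas is used.

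Section 2 recalls the model and the algorithm, Section 3 states the guarantees, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology of BASIC

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The $i$-th row of $\mathbf X$ is $\mathbf X_{\bar i}$. Its $k$-th largest singular value is $\sigma_k(\mathbf X)$, which is zero if $k$ exceeds the rank. The standard basis vectors are $\mathbf e_k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$.

### 2.2. Models for the primary and bipartite networks

There are $n$ primary nodes, with labels $l_i\in\{1,\dots,K\}$, $K\ge2$, and degree parameters $\theta_i\in(0,1]$. The smallest community has $n_{\min}\ge1$ nodes.

For $q=1,\dots,Q$, the $q$-th bipartite network has $m^{(q)}$ auxiliary nodes, with labels $r_j^{(q)}$ and degree parameters $\delta_j^{(q)}\in[0,1]$. Its adjacency matrix $\mathbf B^{(q)}$ has independent Bernoulli entries with means
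$$
\boldsymbol\Omega^{(q)}(i,j)=\theta_i\,\delta_j^{(q)}\,\mathbf F^{(q)}(l_i,r_j^{(q)}),\qquad \mathbf F^{(q)}\in[0,1]^{K\times K^{(q)}}. \tag{1}
$$
The index $q=0$ denotes the primary network, with $m^{(0)}=n$, $\boldsymbol\delta^{(0)}=\boldsymbol\theta$, $r^{(0)}_j=l_j$ and $\mathbf F^{(0)}$ symmetric. Its adjacency matrix $\mathbf A$ is symmetric with zero diagonal. The entries above the diagonal are independent Bernoulli variables with means (1). The dependence between different networks is arbitrary.

### 2.3. The BASIC procedure

**Algorithm 1** (Gao et al., 2025).

1. Form $\mathbf M=\mathbf A\mathbf A^\top+\sum_{q=1}^Q\mathbf B^{(q)}\mathbf B^{(q)\top}$.
2. Compute its $K$ leading orthonormal eigenvectors $\hat{\mathbf U}=[\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_K]$.
3. For a threshold $T_n$, usually $\log n$, and $1\le k<K$, set
$$\hat{\mathbf R}(i,k)=\operatorname{sgn}(\hat{\mathbf u}_{k+1}(i))\min\{|\hat{\mathbf u}_{k+1}(i)/\hat{\mathbf u}_1(i)|,\,T_n\}.$$
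4. Let $\mathbf N^*$ minimize $\|\mathbf N-\hat{\mathbf R}\|_F$ over matrices with at most $K$ distinct rows. Its groups of equal rows define the labels $\hat l_i$.

If $\hat{\mathbf u}_1(i)=0$, any values in $[-T_n,T_n]$ may be used in row $i$. The number of mis-clustered nodes is
$$\operatorname{Mis}=\min_\pi|\{i:\hat l_i\ne\pi(l_i)\}|,$$
where $\pi$ ranges over permutations of the labels.

## 3. Theoretical Guarantees of BASIC

### 3.1. Structure of the aggregated signal

Put
$$\mathbf Y=[\mathbf A,\mathbf B^{(1)},\dots,\mathbf B^{(Q)}],\qquad \boldsymbol\Omega=[\boldsymbol\Omega^{(0)},\dots,\boldsymbol\Omega^{(Q)}],\qquad \mathbf W=\mathbf Y-\boldsymbol\Omega,$$
so that $\mathbf M=\mathbf Y\mathbf Y^\top$. Let $\boldsymbol\theta^{(k)}$ be the restriction of $\boldsymbol\theta$ to community $k$. Set $h_i=\theta_i/\|\boldsymbol\theta^{(l_i)}\|$ and $\mathbf H(i,k)=h_i\,\mathbb I(l_i=k)$.

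By (1), row $i$ of $\boldsymbol\Omega$ is $h_i$ times a nonnegative vector that depends only on $l_i$. Hence
$$
\boldsymbol\Omega=\mathbf H\mathbf C,\qquad \mathbf H^\top\mathbf H=\mathbf I_K, \tag{2}
$$
for a nonnegative matrix $\mathbf C$ with $K$ rows. The factor $\mathbf H$ does not depend on the auxiliary networks, so aggregation preserves the community structure.

We assume $\sigma:=\sigma_K(\boldsymbol\Omega)>0$. No individual signal matrix need have rank $K$. Analyses of SCORE also require irreducibility, here of $\mathbf S=\mathbf C\mathbf C^\top$. We measure it by
$$
\rho=1-\max_k\frac{\|\mathbf C_{-k}\|}{\|\mathbf C\|}\in[0,1],
$$
where $\mathbf C_{-k}$ is $\mathbf C$ with row $k$ replaced by zero.

**Proposition 1.** *Suppose that $\mathbf S$ is irreducible. Let $\lambda_1>\lambda_2$ be its two largest eigenvalues and $\mathbf v$ its positive unit leading eigenvector. Then*
$$\rho\ge \frac{v_{\min}^2(\lambda_1-\lambda_2)}{2\lambda_1}>0.$$

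### 3.2. The mis-clustering bound

Let $Z_q$ be the largest row or column sum of $\boldsymbol\Omega^{(q)}$. For $\alpha\in(0,1)$, define
$$
L=\log\frac{\sum_{q=0}^Q(n+m^{(q)})}{\alpha},\qquad w^2=5L\sum_{q=0}^Q(Z_q+L),\qquad \varepsilon=\frac w\sigma .
$$

**Theorem 1.** *Suppose that $\varepsilon\le\rho/4$ and $T_n\ge2/\rho$. With probability at least $1-\alpha$, the following statements hold.*

*(a) There are data-dependent points $\mathbf c_1,\dots,\mathbf c_K$, at mutual distances at least $1$, such that the matrix $\mathbf R$ with rows $\mathbf R_{\bar i}=\mathbf c_{l_i}$ satisfies*
$$
\|\mathbf N^*-\mathbf R\|_F^2\le\frac{288K^2T_n^2}{\rho^2}\,\frac{\varepsilon^2}{h_{\min}^2}. \tag{3}
$$

*(b) If either side of (3) is less than $n_{\min}/16$, then*
$$
\operatorname{Mis}\le\frac{800K}{\rho^4}\,\frac{\varepsilon^2}{h_{\min}^2}. \tag{4}
$$

### 3.3. Convergence rate and information enhancement

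To express the bound in the model parameters, let $\boldsymbol\delta^{(q,k)}$ be the restriction of $\boldsymbol\delta^{(q)}$ to its $k$-th community. All parameters may vary with $n$, subject to two assumptions.

**Assumption 1.** The numbers $K$, $Q$ and $K^{(q)}$ are fixed. For all $q\ge0$ and all $k$, we have $\log m^{(q)}\lesssim\log n$ and $\|\boldsymbol\delta^{(q,k)}\|\asymp\|\boldsymbol\delta^{(q)}\|$.

**Assumption 2.** Every limit point of $\mathbf S/\|\mathbf S\|$ is irreducible.

With $\boldsymbol\Psi_q=\operatorname{diag}(\|\boldsymbol\delta^{(q,k)}\|)_k$, the model gives
$$
\mathbf S=\sum_{q=0}^Q\boldsymbol\Psi_0\mathbf F^{(q)}\boldsymbol\Psi_q^2\mathbf F^{(q)\top}\boldsymbol\Psi_0. \tag{5}
$$
The summands are entrywise nonnegative, and one of them has norm at least $\|\mathbf S\|/(Q+1)$. Under Assumption 1, Assumption 2 therefore holds if each $\mathbf F^{(q)}/\|\mathbf F^{(q)}\|$ converges to a matrix $\mathbf F$ with $\mathbf F\mathbf F^\top$ irreducible. This covers fixed connectivity matrices satisfying the condition of Wang, Liang and Ji (2020). It also covers arbitrarily weak signals, since the limits may have rank one.

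Let $Z=\max\{\log n,Z_0,\dots,Z_Q\}$, and note that $Z_q\le\max\{\theta_{\max}\|\boldsymbol\delta^{(q)}\|_1,\delta^{(q)}_{\max}\|\boldsymbol\theta\|_1\}$. Define
$$
s_q=\|\boldsymbol\theta\|\,\|\boldsymbol\delta^{(q)}\|\,\sigma_K(\mathbf F^{(q)}),\qquad
\mathrm{SNR}^2=\frac{\sum_{q=0}^Qs_q^2}{Z\log n},\qquad
\eta_n=\frac{\|\boldsymbol\theta\|^2}{n\theta_{\min}^2\,\mathrm{SNR}^2}.
$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $T_n\to\infty$, and fix $\gamma,\tau>0$. There are constants $c_0,C_0>0$ such that, for large $n$, the following statements hold with probability at least $1-n^{-\gamma}$.*

*(a) If $T_n^2\eta_n\le c_0n_{\min}/n$, then*
$$
\frac{\operatorname{Mis}}n\le C_0\eta_n=\frac{C_0\,Z\log n}{n\theta_{\min}^2\sum_{q=0}^Q\|\boldsymbol\delta^{(q)}\|^2\sigma_K^2(\mathbf F^{(q)})}. \tag{6}
$$
*Without this condition, $\operatorname{Mis}/n\le C_0(n/n_{\min})T_n^2\eta_n$.*

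*(b) Let $\mathbf R^0$ be the untruncated ratio matrix of $\boldsymbol\Omega\boldsymbol\Omega^\top$. For some orthogonal matrix $\mathbf O$, the proportion of nodes with $\|\mathbf N^*_{\bar i}-\mathbf R^0_{\bar i}\mathbf O\|>\tau$ is at most $C_0T_n^2\eta_n$.*

Part (b) covers the convention that counts a node as an error when its fitted center is far from its population center. It is not needed for the bound on $\operatorname{Mis}$.

**Remark 1 (gain from the auxiliary networks).** Let $\eta_n^{(0)}$ be the rate for $Q=0$, that is, for SCORE on the primary network. If the noise levels are comparable, so that $Z\asymp\max\{Z_0,\log n\}$, then
$$\frac{\eta_n}{\eta_n^{(0)}}\asymp\frac{s_0^2}{s_0^2+\dots+s_Q^2}\le1.$$
Thus aggregation never worsens the order of the bound. It strictly improves the order as soon as $s_q/s_0\to\infty$ for one $q$. The bound (6) remains valid even when $s_0=0$.

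**Remark 2 (comparison with perturbing $\mathbf M$).** Applying the Davis–Kahan theorem to $\mathbf M$ brings in the largest signals $\bar s_q=\|\boldsymbol\theta\|\|\boldsymbol\delta^{(q)}\|\sigma_1(\mathbf F^{(q)})$, through the ratio
$$\mathrm{SNR}'=\frac{\sum_qs_q^2}{\sqrt{Z\log n}\,\sum_q\bar s_q}.$$
Since $(\sum_qs_q^2)^{1/2}\le\sum_q\bar s_q$, we have $\mathrm{SNR}'\le\mathrm{SNR}$. Corollary 1 therefore implies the same statements with $\mathrm{SNR}'$ in place of $\mathrm{SNR}$.

## 4. Conclusion

### 4.1. Significance Statement

The accuracy of BASIC follows from one noise bound and a short deterministic argument. Because the reference centers may depend on the data, the leading eigenvector only has to put enough mass on every community. Its distance from a population vector plays no role in Theorem 1.

### 4.2. Limitation and Future Work

Our statement is reconstructed from the main text of Gao et al. (2025), as explained in Section 1. Remark 1 compares upper bounds under comparable noise levels and does not compare realized errors. We have not optimized the constants or the powers of $\rho$. For many independent networks, it would be useful to combine the argument with the bias correction of Lei and Lin (2023).

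## Appendix: Proofs

### A.1. Proof of Theorem 1

We use two standard results. Weyl's inequality states that $|\sigma_k(\mathbf X)-\sigma_k(\mathbf X')|\le\|\mathbf X-\mathbf X'\|$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) applies to independent, centered $p_1\times p_2$ matrices $\mathbf X_a$ with $\|\mathbf X_a\|\le1$. If $\sum_a\mathbb E\mathbf X_a\mathbf X_a^\top$ and $\sum_a\mathbb E\mathbf X_a^\top\mathbf X_a$ have norms at most $\nu$, then for $t>0$,
$$\mathbb P\Big(\Big\|\sum_a\mathbf X_a\Big\|\ge t\Big)\le(p_1+p_2)\exp\Big(-\frac{t^2/2}{\nu+t/3}\Big).$$

**Step 1: the noise.** For $q\ge1$, the block $\mathbf W^{(q)}$ of $\mathbf W$ is the sum of the matrices $\mathbf W^{(q)}(i,j)\mathbf e_i\mathbf e_j^\top$. The block $\mathbf W^{(0)}$ is the sum over $i<j$ of $\mathbf W^{(0)}(i,j)(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)$, plus a diagonal matrix of norm at most $1$. In each case, both variance matrices are diagonal with entries at most $Z_q$.

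Take $t=\sqrt{2Z_qL}+2L/3$, so that $t^2\ge2L(Z_q+t/3)$. Since $L\ge1$, a union bound shows that, with probability at least $1-\alpha$,
$$\|\mathbf W\|^2\le\sum_q\|\mathbf W^{(q)}\|^2\le\sum_q\big(\sqrt{2Z_qL}+5L/3\big)^2\le w^2 .$$
This uses no independence between networks. The rest of the proof is deterministic on this event. Put $\kappa=\rho/2$.

**Step 2: the projection.** Write $\hat{\mathbf U}=\mathbf H\mathbf G+\mathbf D$, where $\mathbf G=\mathbf H^\top\hat{\mathbf U}$ is $K\times K$. The columns of $\hat{\mathbf U}$ are leading left singular vectors of $\mathbf Y$. Thus $\hat{\mathbf U}=\mathbf Y\hat{\mathbf V}\hat{\boldsymbol\Sigma}^{-1}$, where $\hat{\mathbf V}$ has orthonormal columns and $\hat{\boldsymbol\Sigma}$ is diagonal with entries at least $\sigma-w$. By (2), $\mathbf I-\mathbf H\mathbf H^\top$ annihilates $\boldsymbol\Omega$, so
$$
\mathbf D=(\mathbf I-\mathbf H\mathbf H^\top)\mathbf W\hat{\mathbf V}\hat{\boldsymbol\Sigma}^{-1},\qquad \|\mathbf D\|\le\frac w{\sigma-w}\le\frac{4\varepsilon}3\le\frac13. \tag{7}
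$$
Hence the singular values of $\mathbf G$ lie in $[2/3,1]$. Also, the numbers $d_i=\|\mathbf D_{\bar i}\|/h_i$ satisfy
$$\sum_id_i^2\le K\|\mathbf D\|^2/h_{\min}^2\le2K\varepsilon^2/h_{\min}^2.$$

**Step 3: the denominators.** Let $\mathbf g=\mathbf H^\top\hat{\mathbf u}_1$ be the first column of $\mathbf G$. We have $\|\mathbf g\|\le1$ and $\|\mathbf Y^\top\hat{\mathbf u}_1\|=\|\mathbf Y\|\ge\|\mathbf C\|-w$. Splitting off row $k$ of $\mathbf C$ gives
$$
\|\mathbf C\|-2w\le\|\boldsymbol\Omega^\top\hat{\mathbf u}_1\|=\|\mathbf C^\top\mathbf g\|\le(1-\rho)\|\mathbf C\|+|g_k|\,\|\mathbf C\|. \tag{8}
$$
Since $\|\mathbf C\|\ge\sigma$, it follows that $|g_k|\ge\rho-2\varepsilon\ge\kappa$ for every $k$.

This argument applies to every unit leading eigenvector of $\mathbf M$. The leading eigenspace is therefore a line, since otherwise it would contain a unit vector with $g_1=0$. As $\mathbf M$ is entrywise nonnegative, $|\hat{\mathbf u}_1|$ also maximizes its quadratic form, so $\hat{\mathbf u}_1=\pm|\hat{\mathbf u}_1|$. Algorithm 1 ignores this sign. We may thus assume $\hat{\mathbf u}_1\ge0$, and then $g_k\ge\kappa$.

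Define $\mathbf c_k$ by $\mathbf G_{\bar k}=g_k(1,\mathbf c_k)$. Then $\|(1,\mathbf c_k)\|\le1/\kappa\le T_n$. For $k\ne k'$, the bound $g_k^2+g_{k'}^2\le1$ gives
$$\|\mathbf c_k-\mathbf c_{k'}\|=\Big\|\mathbf G^\top\Big(\frac{\mathbf e_k}{g_k}-\frac{\mathbf e_{k'}}{g_{k'}}\Big)\Big\|\ge\frac23\sqrt{g_k^{-2}+g_{k'}^{-2}}\ge\frac43>1.$$

**Step 4: the ratios.** Fix a node $i$ in community $k$, and put $\Delta_i=\|\hat{\mathbf R}_{\bar i}-\mathbf c_k\|$. Separating the first coordinate, write
$$\hat{\mathbf U}_{\bar i}/h_i=(y,\mathbf x)=g_k(1,\mathbf c_k)+(a,\mathbf b),\qquad\|(a,\mathbf b)\|=d_i.$$
If $y>0$, then $\hat{\mathbf R}_{\bar i}$ is the coordinatewise truncation of $\mathbf x/y$ to the cube $[-T_n,T_n]^{K-1}$. The cube contains $\mathbf c_k$, so truncation does not increase the distance to $\mathbf c_k$. By Cauchy–Schwarz,
$$y\Delta_i\le\|\mathbf x-y\mathbf c_k\|=\|\mathbf b-a\mathbf c_k\|\le d_i\|(1,\mathbf c_k)\|\le d_i/\kappa .$$
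This also holds when $y=0$. Since $y\ge\kappa-d_i$, every node satisfies
$$
(\kappa-d_i)\Delta_i\le d_i/\kappa. \tag{9}
$$

**Step 5: $k$-means.** Both $\hat{\mathbf R}_{\bar i}$ and $\mathbf c_{l_i}$ lie in the cube, so $\Delta_i\le2\sqrt K\,T_n$. Then (9) gives $\kappa\Delta_i\le d_i(\Delta_i+1/\kappa)\le3\sqrt K\,T_nd_i$. The matrix $\mathbf R$ is feasible for $k$-means, so the triangle inequality yields
$$\|\mathbf N^*-\mathbf R\|_F^2\le4\|\hat{\mathbf R}-\mathbf R\|_F^2\le\frac{36KT_n^2}{\kappa^2}\sum_id_i^2 .$$
Together with Step 2, this proves (3).

Now suppose that $\|\mathbf N^*-\mathbf R\|_F^2<n_{\min}/16$. Each community $k$ then contains a node whose fitted center $\boldsymbol\mu_k$ satisfies $\|\boldsymbol\mu_k-\mathbf c_k\|<1/4$. These $K$ centers are distinct, so they are all the fitted centers.

If $d_i\le\kappa^2/5$, then (9) gives $\Delta_i\le1/4$. The row $\hat{\mathbf R}_{\bar i}$ is then at distance less than $1/2$ from $\boldsymbol\mu_{l_i}$ and more than $1/2$ from every other center. Optimality forces $\mathbf N^*_{\bar i}=\boldsymbol\mu_{l_i}$. Hence
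$$\operatorname{Mis}\le|\{i:d_i>\kappa^2/5\}|\le25\kappa^{-4}\sum_id_i^2,$$
which proves (4). ∎

### A.2. Proof of Proposition 1

By the Perron–Frobenius theorem, the largest eigenvalue of a symmetric, nonnegative, irreducible matrix is simple and has a positive eigenvector. Since $\mathbf S$ is positive semidefinite,
$$
\mathbf x^\top\mathbf S\mathbf x\le\lambda_1-(\lambda_1-\lambda_2)\{1-(\mathbf x^\top\mathbf v)^2\}\qquad\text{for }\|\mathbf x\|\le1. \tag{10}
$$
If also $x_k=0$, then $(\mathbf x^\top\mathbf v)^2\le1-v_k^2$. Maximizing over such $\mathbf x$ gives $\|\mathbf C_{-k}\|^2\le\lambda_1-(\lambda_1-\lambda_2)v_k^2$. Now use $\|\mathbf C\|^2=\lambda_1$ and $\sqrt{1-t}\le1-t/2$. ∎

### A.3. Proof of Corollary 1

Both $\rho$ and $1-\lambda_2/\lambda_1$ are continuous functions of $\mathbf S/\|\mathbf S\|$. By compactness, Assumption 2 and Proposition 1, both are bounded away from zero for large $n$.

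Take $\alpha=n^{-\gamma}$, so that $w^2\lesssim Z\log n$. Bounding the smallest eigenvalue of each summand in (5) gives $\sigma^2\gtrsim\sum_qs_q^2$. Since $h_{\min}\ge\theta_{\min}/\|\boldsymbol\theta\|$,
$$\varepsilon^2\lesssim\mathrm{SNR}^{-2}\le\eta_n,\qquad\varepsilon^2/h_{\min}^2\lesssim n\eta_n .$$
With $c_0\le1\le C_0$, all assertions are trivial if $T_n^2\eta_n>1$. Otherwise $\varepsilon\lesssim1/T_n\to0$, so Theorem 1 applies for large $n$.

(a) For small enough $c_0$, the stated condition makes the right side of (3) less than $n_{\min}/16$, and (4) gives (6). The second assertion follows from (6) when the condition holds. When it fails, take $C_0\ge1/c_0$ and use $\operatorname{Mis}\le n$.

(b) Let $\mathbf J$ be an orthogonal eigenvector matrix of $\mathbf S$ with first column $\mathbf v$. By (2), $\mathbf R^0$ is the ratio matrix of $\mathbf H\mathbf J$. The first inequality in (8) gives $\mathbf g^\top\mathbf S\mathbf g\ge\lambda_1-4w\sqrt{\lambda_1}$. Since $0\le\mathbf g^\top\mathbf v\le1$, inequality (10) yields
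$$
\|\mathbf g-\mathbf v\|^2\le2\{1-(\mathbf g^\top\mathbf v)^2\}\le\frac{8w\sqrt{\lambda_1}}{\lambda_1-\lambda_2}. \tag{11}
$$
The right side is $O(\varepsilon)$. Thus $\mathbf J^\top\mathbf G$ has first column $\mathbf e_1+o(1)$ and Gram matrix $\mathbf I-\mathbf D^\top\mathbf D=\mathbf I+o(1)$. It therefore equals $\operatorname{diag}(1,\mathbf O)+o(1)$, where $\mathbf O$ is the orthogonal polar factor of its lower right block.

Since $g_k\ge\kappa$, it follows that $\max_i\|\mathbf R_{\bar i}-\mathbf R^0_{\bar i}\mathbf O\|\le\tau/2$ for large $n$. The number of nodes counted in (b) is then at most $4\tau^{-2}\|\mathbf N^*-\mathbf R\|_F^2$, and (3) completes the proof. ∎

### A.4. Two variants

Neither variant is needed above. They show that the argument also covers hypotheses and rates stated in the usual perturbation quantities.

*A small leading eigengap.* Suppose that $\mathbf S$ is irreducible and $32w\sqrt{\lambda_1}\le v_{\min}^2(\lambda_1-\lambda_2)$. Then $\sqrt{\lambda_1}-\sqrt{\lambda_2}>2w$, so the leading eigenvalue of $\mathbf M$ is simple by Weyl's inequality. We may again take $\hat{\mathbf u}_1\ge0$, and (11) gives $g_k\ge v_{\min}/2$. Theorem 1 therefore holds with $v_{\min}$ in place of $\rho$ throughout, even if $\lambda_2/\lambda_1\to1$.

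*The Davis–Kahan ratio.* By (2), we also have $\mathbf D=(\mathbf I-\mathbf H\mathbf H^\top)(\mathbf M-\boldsymbol\Omega\boldsymbol\Omega^\top)\hat{\mathbf U}\hat{\boldsymbol\Sigma}^{-2}$. Hence $\varepsilon$ in (3) and (4) may be replaced by $4\|\mathbf M-\boldsymbol\Omega\boldsymbol\Omega^\top\|/(3\sigma^2)$ whenever this is smaller. This holds for every $Q$.

## References

Bhattacharyya, S. and Chatterjee, S. (2020). General community detection with optimal recovery conditions for multi-relational sparse networks with dependent layers. arXiv:2004.03480.

Gao, T., Liu, J., Pan, R. and Sun, A. (2025). BASIC: Bipartite assisted spectral-clustering for identifying communities in large-scale networks. arXiv:2503.06889.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Jin, J. (2015). Fast community detection by SCORE. *Ann. Statist.* **43** 57–89.

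Jin, J., Ke, Z. T. and Luo, S. (2021). Improvements on SCORE, especially for weak signals. *Sankhyā A*.

Jones, A. and Rubin-Delanchy, P. (2020). The multilayer random dot product graph. arXiv:2007.10455.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83** 016107.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* **118** 2433–2445.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* **43** 215–237.

Macgregor, P. and Sun, H. (2022). A tighter analysis of spectral clustering, and beyond. arXiv:2208.01724.

Peng, R., Sun, H. and Zanetti, L. (2017). Partitioning well-clustered graphs: Spectral clustering works! *SIAM J. Comput.* **46** 710–743.

Qing, H. (2026). Exact community recovery in bipartite networks. arXiv:2609.12445.

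Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* **39** 1878–1915.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Wang, Z., Liang, Y. and Ji, P. (2020). Spectral algorithms for community detection in directed networks. *J. Mach. Learn. Res.* **21**. arXiv:2008.03820.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* **12** 99–111.

Xie, Z., Pan, R. and Zhang, Y. (2025). Bi-SCORE for weighted bipartite networks with application in knowledge source discovery. arXiv:2508.21467.
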